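# Best Reply Dynamics for Selfish Computation Offloading to a Non-Elastic Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the computation offloading game of Jošilo and Dán, $K$ mobile users either compute locally or offload through one of several equally shared access points to an equally shared cloud. Improvement paths in this game can cycle, and the known equilibrium algorithm prescribes who updates when. We show that best replies never cycle: users that play them one at a time reach a pure Nash equilibrium from every initial profile and in every order. The order does determine the speed. In the worst case over games and orders, convergence takes $2^{\Theta(K)}$ updates. It can take $2^{\Omega(\sqrt K)}$ rounds even when every user has exactly one turn per round, if the order may change between rounds. In contrast, a uniformly random order needs at most $8K^2$ updates in expectation, and a priority rule needs at most $8K$. The upper bounds extend to nonlinear monotone costs as long as all users rank the access points alike. With user-specific rates, best replies can cycle on two access points.

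## I. Introduction

A mobile user that offloads a task to an edge cloud competes for two resources. It shares an access point with some of the offloaders, and it shares the cloud with all of them. Users with large inputs care mostly about the first resource, and users with long computations care mostly about the second.

Jošilo and Dán [1] modeled this interaction as a game. For an elastic cloud, whose capacity grows with demand, they found a potential function. For a non-elastic cloud they found a cycle of nine improvement steps, which rules out a generalized ordinal potential. They nevertheless proved that equilibria exist, using an algorithm that admits users one by one and restores equilibrium in a prescribed order. Its complexity is $O(K^2+KI)$ for $K$ users and $I$ access points.

Their cycle has a peculiar feature: in one step, a user starts to offload through an access point although a faster one is available. We therefore ask whether coordination is needed at all if users play *best* replies, and how much time is lost without it.

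We make three contributions. First, we prove that best replies converge in every order, and that the worst case number of updates is $2^{\Theta(K)}$. Second, we show that giving every user one turn per round does not ensure polynomial convergence if the order within each round is arbitrary. Both lower bounds hold in the model of [1], with a number of access points that grows with $K$. Third, we show that a uniformly random order reaches an equilibrium from any profile in $O(K^2)$ expected updates, regardless of $I$, and that a coordinator can reduce this to the optimal $O(K)$.

Section II describes the model. Sections III, IV and V treat arbitrary orders, rounds and random orders. Section VI reviews related work, and Section VII concludes.

## II. System Model and Problem Formulation

### A. Cost Model

There are $K$ mobile users (MUs) and $I$ access points (APs). MU $k$ chooses $d_k\in\{0,1,\dots,I\}$, where $0$ means local computing. In a profile $\mathbf d$, let $O$ be the set of offloaders, let $n=|O|$, and let $n_i$ be the *load* of AP $i$, that is, the number of MUs that use it.

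Local computing costs MU $k$ a constant $C_k^0$. In the non-elastic model of [1], offloading through AP $i$, which has bandwidth $B_i$, costs
$$a_k\frac{n_i}{B_i}+b_k n. \tag{1}$$
We call this the *linear game*. In the notation of [1], $a_k=(\gamma_k^T+\gamma_k^EP_k)D_k$ and $b_k=\gamma_k^TL_k/F^c$. Every positive triple $(a_k,b_k,C_k^0)$ occurs: take $\gamma_k^T=1$, $\gamma_k^E=0$, $D_k=a_k$, $L_k=b_kF^c$ and $F_k^0=L_k/C_k^0$.

Our upper bounds hold for the larger class of *monotone games*, in which (1) is replaced by
$$\varphi_k(\lambda_i(n_i),n).$$
Here $\lambda_i$ is strictly increasing and common to all MUs. The function $\varphi_k$ is strictly increasing in its first argument and nondecreasing in its second. We call $\lambda_i(n_i)$ the *level* of AP $i$; in the linear game it equals $n_i/B_i$.

MU $k$ *accepts* a pair $(v,n)$ if $\varphi_k(v,n)<C_k^0$, and *rejects* it if $\varphi_k(v,n)>C_k^0$. An MU that accepts a pair accepts every coordinatewise smaller pair.

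### B. Improvement Paths

An MU is *content* if it plays a best reply. A profile is a pure Nash equilibrium (NE) if all MUs are content. An *improvement step* is a change of strategy by one MU that strictly lowers its cost. It is a *best improvement step* if the new strategy is a best reply, with ties broken arbitrarily. Sequences of such steps are *improvement paths* and *best improvement paths*.

A step is an *entry* if the MU starts to offload, an *exit* if it stops, and a *switch* if it changes AP. An entry is *greedy* if the chosen AP minimizes $\lambda_i(n_i+1)$.

### C. Slot Representation

Give AP $i$ the *slots* $(i,j)$, $1\le j\le K+1$. Slot $(i,j)$ has value $\lambda_i(j)$ and is *occupied* if $j\le n_i$. List the values of all slots, with multiplicity, as $s_1\le s_2\le\cdots$. We call the indices of this list *positions*.

We represent the occupied slots by a set $X$ of positions. If exactly $t$ occupied slots have value $v$, then $X$ contains the first $t$ positions of value $v$. Thus $|X|=n$. Let $\mu$ be the smallest position outside $X$.

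**Lemma 1.** *In a monotone game the following hold.*

1. *An MU that leaves an AP of level $v$ removes from $X$ its largest position of value $v$.*
2. *We have $\min_i\lambda_i(n_i+1)=s_\mu$, and a greedy entry adds $\mu$ to $X$.*
3. *An improving switch replaces a position of $X$ by a smaller one.*
4. *In a best improvement step every entry is greedy. If the step adds a position, that position is $\mu$, and $\mu\le K$.*

*Proof.* Part 1 follows from the definition of $X$. Likewise, an MU that joins an AP and obtains level $v$ adds the smallest position of value $v$ outside $X$. Both sides of the equation in part 2 are the smallest value of an unoccupied slot, which gives part 2. A switch leaves $n$ unchanged, so it improves only if it strictly lowers the MU's level. This gives part 3.

A best reply that joins an AP picks one with the lowest resulting level. In a switch, the next slot of the old AP has a value above the old level, so it is not the lowest unoccupied slot. Hence the added position is $\mu$. For an entry, $\mu\le n+1\le K$. For a switch, $X$ has an element above $\mu$, so $\mu\le n$. ∎

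## III. Convergence in Case of an Arbitrary Update Order

We first show that a cycle requires an entry that is not greedy.

**Theorem 1.** *In a monotone game, every improvement path whose entries are greedy is finite. Every best improvement path has fewer than $(K+1)4^K$ steps.*

*Proof.* We claim that the pair $(O,X)$ never repeats on a path with greedy entries. Suppose that it is the same at both ends of a nonempty segment. Every step changes $X$, so there is a largest position $p$ whose membership in $X$ changes in the segment.

Since $X$ returns to its initial value, some step adds $p$. This step is not a switch, because a switch would remove a larger position. It is therefore a greedy entry by some MU $k$, and immediately after it $\{1,\dots,p\}\subseteq X$. Let $N$ be the number of offloaders at that moment. The part of $X$ above $p$ is constant, so $n\le N$ throughout the segment. Since the entry is an improvement, $k$ accepts $(s_p,N)$.

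Since $O$ also returns to its initial value, $k$ exits somewhere in the segment. The exit removes a position $p'\le p$ from a profile with $n'\le N$ offloaders, so $k$ rejects $(s_{p'},n')$. This contradicts monotonicity and proves the claim. Finiteness follows.

On a best improvement path no position above $K$ is added, by Lemma 1. Hence $X\setminus\{1,\dots,K\}$ only shrinks, and takes at most $K+1$ values. Each of $O$ and $X\cap\{1,\dots,K\}$ takes at most $2^K$ values, which gives the bound. ∎

In the cycle of [1, Example 1], MU $d$ enters AP 2 at level $2/B_2$ while AP 3 is empty, and the conditions of that example force $1/B_3<2/B_2$. Theorem 1 shows that every cycle contains such a step.

The assumption that all MUs rank the APs alike cannot be dropped.

**Example 1.** Let the rates be user-specific, so that offloading costs $a_{k,i}n_i+b_kn$. Consider two APs and six MUs.

| | $u_1$ | $u_2$ | $u_3$ | $x$ | $y$ | $z$ |
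|---|---|---|---|---|---|---|
| $a_{k,1}$ | 1 | 1 | 1 | 10 | 1 | 1 |
| $a_{k,2}$ | 5/6 | 7/4 | 9/2 | 100 | 100 | 100 |
| $b_k$ | 1 | 1 | 1 | 1 | 10 | 10 |
| $C_k^0$ | 100 | 100 | 100 | 40 | 48 | 60 |

Start with $x$ on AP 1, with $u_1,u_2,u_3$ on AP 2, and with $y,z$ local. Each of the following twelve steps is a unique best reply, and together they restore the initial profile.

| MU | $u_1$ | $u_2$ | $u_3$ | $x$ | $y$ | $z$ | $u_3$ | $u_2$ | $u_1$ | $x$ | $z$ | $y$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| New strategy | 1 | 1 | 1 | 0 | 1 | 1 | 2 | 2 | 2 | 1 | 0 | 0 |
| Old cost | 6.5 | 7.5 | 8.5 | 44 | 48 | 60 | 10 | 9 | 8 | 40 | 63 | 52 |
| New cost | 6 | 7 | 8 | 40 | 44 | 55 | 9.5 | 8.5 | 7.5 | 36 | 60 | 48 |

We now return to the linear game and show that an exponential bound is unavoidable. Two kinds of MUs suffice.

**Lemma 2.** *Fix $K$ and the bandwidths. In the linear game, positive parameters can be chosen to make an MU either*

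- *rate-sensitive with a given threshold $\theta>0$: it accepts a feasible pair $(v,n)$ if $v\le\theta$, and rejects it otherwise; or*
- *cloud-sensitive with a given integer threshold $t>0$: it accepts a feasible pair $(v,n)$ if $n\le t$, and rejects it otherwise.*

*Proof.* For the first kind, choose $\delta>0$ such that no feasible level lies in $(\theta,\theta+\delta]$, and set $(a_k,b_k,C_k^0)=(1,\frac{\delta}{2K},\theta+\delta)$. For the second, let $\Lambda=K/\min_iB_i$ and set $(a_k,b_k,C_k^0)=(\frac1{4\Lambda},1,t+\frac12)$. ∎

Both kinds strictly prefer a lower level when they offload.

**Theorem 2.** *Let $I=2m$ and $B_1>\dots>B_I>\frac23B_1$. There is a linear game with these bandwidths and $K=6m$ MUs that has a best improvement path of at least $6(2^{m+1}-m-2)\ge2^{K/6}$ steps. The path starts with all MUs local, and all best replies on it are unique.*

*Proof.* The bandwidths satisfy
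$$\frac1{B_1}<\dots<\frac1{B_I}<\frac2{B_1}<\dots<\frac2{B_I}<\frac3{B_1}.$$
An entering MU therefore chooses the first empty AP or, if there is none, the first AP of load one.

For each $i$, create a rate-sensitive MU $x_i$ with threshold $1/B_I$. It accepts an AP only when it is alone there. Create also two cloud-sensitive MUs $y_i,z_i$ with threshold $I+i$. Call AP $i$ *ready* if it serves only $x_i$ and $y_i,z_i$ are local. Call it *loaded* if it serves exactly $y_i,z_i$ and $x_i$ is local.

We construct by induction a path $P_j$ that starts from any profile in which APs $1,\dots,2j$ are ready and all other APs have load one. It makes APs $1,\dots,2j$ loaded and changes nothing else. The path $P_0$ is empty. For $j\ge1$, the path $P_j$ has six parts.

1. Follow $P_{j-1}$. Now $n=I+2j-2$.
2. MU $y_{2j-1}$ enters AP $2j-1$, and $y_{2j}$ enters AP $2j$. Each entry raises $n$ exactly to the entrant's threshold.
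3. For $i=2j-2,\dots,1$, let $y_i$ exit, let $z_i$ exit, and let $x_i$ enter. The exits occur at $n=I+i+2$ and $n=I+i+1$, where these MUs reject every AP. Then AP $i$ is the only empty AP, so $x_i$ chooses it. This makes AP $i$ ready and leaves $n=I+(i-1)+2$, as the next iteration requires.
4. MUs $x_{2j-1}$ and $x_{2j}$ exit. These are best replies, because each shares its AP and no AP is empty. Every AP now has load one.
5. Follow $P_{j-1}$ again.
6. MUs $z_{2j-1}$ and $z_{2j}$ enter as in part 2. APs $1,\dots,2j$ are now loaded.

The length $T_j$ of $P_j$ satisfies $T_0=0$ and $T_j=2T_{j-1}+6j$, so $T_j=6(2^{j+1}-j-2)$. From the all-local profile, let $x_1,\dots,x_I$ enter in this order, and then follow $P_m$. ∎

**Corollary 1.** *The maximum length of a best improvement path over all linear games with $K$ MUs is $2^{\Theta(K)}$.*

For $K$ not divisible by six, add MUs that never offload.

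The shared cloud is responsible for this growth. With an elastic cloud, an MU only compares the levels $n_i/B_i$ with each other and with a private constant [1, Section III]. That game has the same best improvement paths as a singleton congestion game with $K+I$ resources and common costs. Such paths have at most $K^2(K+I)$ steps [2].

## IV. Convergence in Case of Updates in Rounds

The path of Theorem 2 gives some MUs exponentially more updates than others. It is natural to try to prevent this by taking turns. In a *round*, every MU has exactly one turn, in which it stays if it is content and plays a best reply otherwise. The order may differ between rounds.

**Theorem 3.** *For every $m\ge2$ there is a linear game with $4m+2$ APs and $K=O(m^2)$ MUs, an initial profile, and a sequence of $9(2^{m-1}-1)$ rounds, each of which contains an improvement step. All best replies played are unique. Hence convergence can take $2^{\Omega(\sqrt K)}$ rounds.*

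*Proof.* A best improvement path can be scheduled as one round if

(R) every MU moves at most once, and every MU that does not move is content in some profile on the path.

Indeed, each MU that does not move can be given its turn at such a profile. We build a counter from paths that satisfy (R).

*The game.* Let $I=4m+2$, $q=44m+300$ and $N=qI$. Choose $B_1>\dots>B_I$ with $B_1/B_I<1+1/q$. Up to load $q+1$, levels are then strictly ordered first by load and next by AP index.

APs 1 and 2 are *stores*. For $1\le\ell\le m$, *group* $\ell$ consists of the AP $w_\ell=4\ell-1$ and the three *holders* $4\ell,4\ell+1,4\ell+2$. Using Lemma 2, create $8q$ MUs of each of the following $m+3$ types.

- Type $f$ accepts exactly when the load of its AP is at most $q-2$.
- Type $c$ accepts exactly when $n\le N-3$.
- Type $g_\ell$, for $0\le\ell\le m$, accepts exactly the levels up to $q/B_{4\ell+2}$. It accepts load $q-1$ on every AP, load $q$ only on APs $1,\dots,4\ell+2$, and load $q+1$ nowhere.

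A profile is *full* if all loads equal $q$. In a full profile every local MU is content, and so is every $g_\ell$ on an AP $i\le4\ell+2$. We start from the full profile in which the stores serve only type $f$ and group $\ell$ serves only type $g_\ell$.

*Four operations.* Every step below is made by an MU that has not yet moved in the current round. We check at the end that enough such MUs exist.

**Refill** a store $A$, in a full profile. Two $f$'s exit from $A$; they reject their current loads $q$ and $q-1$, as well as every alternative. Now $A$ has load $q-2$, and all $f$'s on it are content. Next, each $c$ on $A$ in turn exits, at $n=N-2$, and is replaced by an $f$ that enters $A$ at load $q-2$. Finally two $g_0$'s enter $A$. The profile is full again.

**Open** an AP $i$ of group $\ell$, when $i$ and both stores have load $q$ and all loads are $q-1$ or $q$. An $f$ exits from AP 1. Then a $g_\ell$ switches from $i$ to AP 1, whose level $q/B_1$ is the lowest available, is acceptable, and is below $q/B_i$. The only net change of load is that $n_i$ drops to $q-1$.

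**Close**, when some APs of group $\ell$ have load $q-1$ and all other APs have load $q$. One $g_\ell$ enters each of the former, in increasing order of index. The profile becomes full.

**Exchange** $(u,v)$, when the four APs of group $\ell$ have load $q-1$ and all others have load $q$. Here $u$ is on $w_\ell$ and has type $g_\ell$ or $c$, while $v$ is on a store $A$ and has some type $g_j$. Let $A'$ be the other store.

1. Two $f$'s exit from $A'$, leaving $n=N-6$.
2. MU $u$ switches to $A'$, which lowers its level from $(q-1)/B_{w_\ell}$ to $(q-1)/B_{A'}$.
3. MU $v$ switches to $w_\ell$, which lowers its level from $q/B_A$ to $(q-1)/B_{w_\ell}$.
4. Two $c$'s enter APs 1 and 2, raising $n$ to $N-5$ and $N-4$.

The $f$'s reject every AP. Each of $u$ and $v$ joins the only AP of load $q-2$ and accepts the result. Thus all steps are best replies, and all loads are restored.

*Three rounds.* We define **Flush**$(\ell,A)$ for a store $A$. It starts in a full profile in which every group $j$ serves only type $g_j$. Let $V$ be the set of $g_{\ell-1}$'s on $A$ at that time, and let $r=|V|$. The flush consists of three rounds. Each begins by refilling both stores and then continues as follows.

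1. Open the four APs of group $\ell$. For each $v\in V$, perform Exchange$(u,v)$ with a $g_\ell$ on $w_\ell$ as $u$. Close.
2. Open the three holders. Each $v\in V$ in turn exits from $w_\ell$ and is replaced by a $c$. Close.
3. Open the four APs of group $\ell$. Perform $r$ exchanges, with the $c$'s on $w_\ell$ as the MUs $u$, and with the $g_\ell$'s exchanged in the first round as the MUs $v$. Close.

In the second round, $v$ rejects load $q$ on every AP of group $\ell$ and load $q+1$ elsewhere, so exiting is its best reply. Its replacement chooses $w_\ell$, the first AP of load $q-1$, and accepts $n=N-3$.

Each round satisfies (R). It starts in a full profile, where the only MUs that can be discontent are

- the $f$'s on the stores, which move or become content during a refill;
- the $c$'s on the stores, which move during a refill;
- the members of $V$ in the second round and the $c$'s on $w_\ell$ in the third round, all of which move.

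After the flush the profile is full, and every group $j$ again serves only type $g_j$. Among the $g$ types on the stores, the net effect is that $V$ is removed, eleven $g_\ell$'s are added to AP 1, and six $g_0$'s are added to each store.

*The counter.* Let $\nu(t)$ be the exponent of 2 in $t$. For $t=1,\dots,2^{m-1}-1$ perform
$$\text{Flush}(1,1),\qquad\text{Flush}(1,2),\qquad\text{Flush}(2+\nu(t),1).$$
Since $\nu(t)\le m-2$, the required groups exist. This gives $9(2^{m-1}-1)$ rounds.

*Supply of MUs.* Consider the stores between flushes. Each store has its $g_0$'s removed by every third flush, so it holds at most 18 of them. The $g_1$'s are removed at every odd $t$, so there are at most 44. For $\ell\ge2$, eleven $g_\ell$'s arrive at $t=2^{\ell-2}j$ for each odd $j$, and all are removed when $j\equiv2\pmod4$, so there are at most 22. In particular, $r\le44$ always, and $w_\ell$ has enough $g_\ell$'s for every round.

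During a flush a store gains at most $44+11+6=61$ MUs of the $g$ types. At the start of a round it holds at most 88 $c$'s, all of which arrived in the previous round. It therefore holds at least
$$q-44(m+1)-61-88=107$$
$f$'s, of which the round uses at most $2+4+2r\le94$.

Finally, each type appears only on the stores, on at most one whole group, and on at most one further AP. So at least $8q-7q=q$ MUs of each type are local at the start of a round. A round needs at most $3\cdot44<q$ entrants of any type. All operations can thus be carried out, and $K=8q(m+3)=O(m^2)$. ∎

## V. Convergence in Case of a Random Update Order

We now show that the long paths above are unlikely. We identify steps that can occur only $O(K)$ times, and prove that such a step is available sufficiently often.

Let $M=\max X$, with $M=0$ if $X$ is empty. Then $n\le M$. The *rank* $r_k$ of MU $k$ is the largest $p\in\{1,\dots,K\}$ such that $k$ accepts $(s_p,p)$, or $0$ if there is none. The *ceiling* of a profile is
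$$U=\max\big(\{M\}\cup\{r_k:k\notin O\}\big).$$
With $M$ and $U$ evaluated before the step, call a best improvement step *decisive* if

- (A) it is an entry by an MU of rank $U$; or
- (B) $M=U$ and the step decreases $M$.

**Lemma 3.** *On a best improvement path in a monotone game, $U$ never increases, and at most $4K$ steps are decisive.*

*Proof.* Every offloader has level at most $s_M$, and $n\le M$. Hence an MU that exits has rank less than $M$. By Lemma 1, $M$ can increase only through an entry when $X=\{1,\dots,M\}$. The entrant then accepts $(s_{M+1},M+1)$, so its rank is at least the new value of $M$. These two observations show that $U$ never increases.

After MU $k$ makes a step of type (A), we have $r_k\ge U\ge M$ forever, so $k$ never exits. There are thus at most $K$ such steps.

Consider two consecutive steps of type (B) with the same ceiling $u$. Between them $M$ rises back to $u$, which requires an entry of rank $u$, that is, a step of type (A). The number of steps of type (B) is therefore at most $K$ plus the number of positive values taken by $M$. By Lemma 1, each such value lies in the initial set $X$ or in $\{1,\dots,K\}$. This gives at most $3K$ steps of type (B). ∎

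**Lemma 4.** *Consider a profile of a monotone game.*

1. *If $n<U$, there is a discontent MU all of whose best replies are decisive.*
2. *If $n=U$, every best improvement step is decisive or leads to a profile with $n<U$.*

*Proof.* Suppose that $M<U$. Some local MU has rank $U$. Since $\mu\le n+1\le U$, it accepts $(s_\mu,n+1)$, so its best replies are entries of type (A).

Suppose that $n<M=U$. Then $\mu<M$. Because $X$ contains the first positions of each value, $s_\mu<s_M$. An MU on an AP of level $s_M$ can therefore improve by switching. Whether its best reply is a switch or an exit, it removes position $M$ and adds no larger one. The step has type (B).

Finally, suppose that $n=M=U$. Then $X=\{1,\dots,n\}$, so no switch improves. An entry would raise $M$ above $U$, contrary to Lemma 3. Hence the step is an exit. If it decreases $M$, it has type (B). Otherwise $U$ is unchanged and $n$ decreases. ∎

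**Theorem 4.** *Consider a monotone game and any initial profile. Suppose that in each step one discontent MU is selected to play a best reply. Suppose also that, conditional on the history, every discontent MU is selected with probability at least $\pi>0$. Then the expected number of steps to a NE is at most $8K/\pi$. Under uniform selection it is at most $8K^2$.*

*Proof.* The number $T$ of steps is bounded by Theorem 1. Call a step *critical* if it starts in a profile with $n<U$. Let $Z$ be the number of critical steps. Let $D_1$ and $D_2$ be the numbers of decisive steps that are critical and not critical, respectively.

By Lemma 4, a step that is neither critical nor decisive is followed by a critical step. Hence
$$T\le2Z+D_2. \tag{2}$$
By the same lemma, each critical step is decisive with conditional probability at least $\pi$, so $\mathbb E[D_1]\ge\pi\,\mathbb E[Z]$. Lemma 3 now gives
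$$\mathbb E[T]\le\frac2\pi\,\mathbb E[D_1+D_2]\le\frac{8K}{\pi}.$$
For uniform selection take $\pi=1/K$. ∎

Uniform selection needs no coordinator. It arises when the MUs reconsider their strategies at the ticks of independent Poisson clocks of equal rate.

A coordinator can do better with the following *priority rule*:

1. If $M<U$, select a local MU of highest rank.
2. Otherwise, if $n<M$, select an MU on an AP of highest level among those in use.
3. Otherwise, select any discontent MU, and stop if there is none.

**Corollary 2.** *In a monotone game, the priority rule reaches a NE from any profile in at most $8K$ best improvement steps. No rule can guarantee fewer than $K$.*

*Proof.* By the proof of Lemma 4, the rule makes every critical step decisive. Thus $Z=D_1$, and (2) and Lemma 3 give $T\le8K$. If all MUs start locally and accept every feasible pair, each must move at least once. ∎

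## VI. Related Work

Convergence in offloading games is usually established through a potential function, as in the interference models of [3], [4], where the cloud is elastic. The closest work to ours is [1], from which we take the model and the cycle that prompted our question. Its authors later gave existence results and equilibrium algorithms for extended models [5], [6]. To our knowledge, neither the convergence of unrestricted best replies in the non-elastic game of [1] nor their convergence time had been determined.

For singleton congestion games with common costs, best replies converge in polynomial time in every order [2]. Our use of positions in a sorted list follows that work's replacement of costs by ranks. With player-specific costs, Milchtaich [7] showed that best replies can cycle, although a short path to equilibrium always exists. Ackermann and Röglin [8] proved quadratic bounds when each player has two resources and the resulting graph is a tree or, for random orders, a circle. These results do not cover (1), where an offloader uses two congested resources and weighs them individually.

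Examining an extremal step of a hypothetical cycle, as we do in Theorem 1, is a standard technique, used for example in [7]. Other games in which best replies converge although better replies need not include aggregative games with monotone best replies [9]. Fotakis [10] proved a linear bound for best replies on extension-parallel networks with common costs. The offloading network is extension-parallel, so Theorem 2 shows that user-specific weights can make this bound exponential without creating cycles. The comparison of update orders follows Even-Dar, Kesselman and Mansour [11], who studied load balancing with weighted jobs. The effect of fair orders on social cost is studied in [12].

## VII. Conclusion

With equal sharing of the access points and of a non-elastic cloud, users that play best replies one at a time always reach an equilibrium. Every improvement cycle requires some user to start offloading through an inferior access point. Convergence takes exponentially many updates in the worst case and can take superpolynomially many rounds. Random selection needs at most quadratically many updates in expectation, and a priority rule needs linearly many.

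Our lower bounds use a growing number of access points, and the bound for rounds uses a changing order. We leave open the worst case for a fixed number of access points, the worst case for one fixed cyclic order, and whether the quadratic bound for random selection is tight.
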